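\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{fed}{Definition}[section]
\newtheorem{teo}[fed]{Theorem}
\newtheorem*{teo*}{Theorem}
\newtheorem{lem}[fed]{Lemma}
\newtheorem{cor}[fed]{Corollary}
\newtheorem{pro}[fed]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[fed]{Remark}
\newtheorem{exa}[fed]{Example}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Minimization of convex functionals over frames in normed spaces}
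\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Massey and Ruiz described the minimizers of convex potentials among frames with prescribed norms in a Hilbert space. We extend their description of the global minimizers to every finite dimensional real or complex normed space. The minimum value does not depend on the space, and the Grammians of the minimizers are those of the Hilbert case up to limits of diagonal similarities. This follows from a version of Horn's problem for normed spaces, which also covers fusion frames and frame completions. The statement that local minimizers are global fails for norms arbitrarily close to the Euclidean one. In a Hilbert space of dimension $d\ge2$ we sharpen it: it is enough to perturb $d$ vectors at a time, or two if the norms are equal, and both numbers are optimal.
\end{abstract}
\maketitle

\section{Introduction}

Let $X$ be a normed space of dimension $d$ over $\FF=\RR$ or $\CC$. By a {\sl system} we mean a sequence $\cF=\{(x_j,y_j)\}_{j=1}^n$ in $X\times X^*$. Its {\sl synthesis} and {\sl analysis operators} are $T:\FF^n\to X$, $Te_j=x_j$, and $R:X\to\FF^n$, $Rx=(y_j(x))_j$. Its {\sl frame operator} is $S^\cF=TR$ and its {\sl Grammian} is $G^\cF=RT=(y_j(x_l))_{j,l}$. The system is a {\sl frame} if $S^\cF$ is invertible, and a {\sl tight frame} if $S^\cF$ is a nonzero multiple of the identity. Given a non-increasing sequence $\ba=(a_j)_{j=1}^m$ of positive numbers, with $m\geq d$, put
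$$\cB_X(\ba)=\big\{\{(x_j,y_j)\}_{j=1}^m:\ \|x_j\|^2=\|y_j\|^2=y_j(x_j)=a_j\ \text{ for all } j\big\}.$$
In a Hilbert space these conditions force $y_j=\langle\,\cdot\,,x_j\rangle$. We then recover the set $\cB(\ba)$ of sequences of vectors with squared norms $\ba$, together with the usual notions of frame theory.

Benedetto and Fickus \cite{BF} and Casazza et al.\ \cite{CFKLT} found the minimizers of the frame potential $\tr((S^\cF)^2)$ on $\cB(\ba)$. Massey and Ruiz \cite{MR} proved that the same frames minimize $\tr f(S^\cF)$ for every convex $f$. Their spectrum is
\begin{equation}\label{v}
\bv=(a_1,\dots,a_r,h,\dots,h)\in\RR^d,\qquad h=\frac1{d-r}\sum_{j>r}a_j .
\end{equation}
Here $r$ is the {\sl $d$-irregularity} of $\ba$: the largest $j\le d-1$ with $(d-j)a_j>\sum_{l>j}a_l$, or $0$ if there is no such $j$. Later work treated fusion frames \cite{MRSf} and frame completions \cite{MRS,FMP}. It also showed that, for strictly convex $f$, local minimizers for the distance between vectors are global \cite{MRS,MRiS}; see also \cite{MNSV}. All of these results concern Hilbert spaces.

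For normed spaces, the closest work that we know is that of Ch\'avez-Dom\'inguez, Freeman and Kornelson \cite{CFK}. They characterized unit norm tight frames by means of the $2$-summing norm $\pi_2(S^\cF)$, and constructed them in special classes of spaces, such as complex spaces with a $1$-unconditional basis. They also showed that the direct analogue $\sum|y_j(x_l)|^2$ of the frame potential does not single out tight frames.

That double sum changes when $(x_j,y_j)$ is replaced by $(t_j^{-1}x_j,t_jy_j)$, although the rank one operators that add up to $S^\cF$ do not. We remove this dependence. Let $\cD$ be the group of positive diagonal matrices and let $s_1\ge s_2\ge\dots$ denote singular values. For a non-decreasing convex $f:\RR_{\geqslant0}\to\RR_{\geqslant0}$, define
\begin{equation}\label{Pf}
P_f(\cF)=\inf_{D\in\cD}\ \sum_{j=1}^d f\big(s_j(DG^\cF D^{-1})\big).
\end{equation}
For $f(t)=t^2$ this is $\inf_{t_j>0}\sum_{j,l}(t_j/t_l)^2|y_j(x_l)|^2$. In a Hilbert space it equals $\tr f(S^\cF)$ on $\cB(\ba)$ (Proposition \ref{value}). So our first result contains the description of global minimizers in \cite[Theorem A]{MR}; see also Remark \ref{Ac}.

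\begin{teo*}[A]
Let $X$ be any $d$-dimensional normed space and let $f:\RR_{\geqslant0}\to\RR_{\geqslant0}$ be non-decreasing and convex.
\begin{itemize}
\item[a)] The minimum of $P_f$ on $\cB_X(\ba)$ is $\sum_{j\le r}f(a_j)+(d-r)f(h)$. It is attained at a frame that does not depend on $f$ and whose frame operator is diagonalizable with spectrum $\bv$.
\item[b)] If $f$ is strictly convex, then $\cF\in\cB_X(\ba)$ is a global minimizer if and only if the closure of $\{DG^\cF D^{-1}:D\in\cD\}$ contains a matrix
\begin{equation}\label{structure}
\diag(a_1,\dots,a_r)\oplus hQ ,
\end{equation}
where $Q$ is an orthogonal projection of rank $d-r$ on $\FF^{m-r}$.
\end{itemize}
\end{teo*}

The matrices \eqref{structure} with diagonal $\ba$ are the Grammians of the minimizers found in \cite{MR}. We call a system {\sl Euclidean} if the closure in b) contains a positive semidefinite matrix. The main difficulty is to produce Euclidean systems in a space with no inner product. Tightness does not suffice, even for unit norms: a tight frame need not be Euclidean and need not minimize $P_f$ (Example \ref{l1}).

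We solve this existence problem for every admissible spectrum, and with the vectors replaced by blocks. The set $\cB_X(\bmu)$, defined in Section \ref{frames}, consists of systems made of $m$ blocks with prescribed spectra $\mu^1,\dots,\mu^m$, each satisfying a norming condition. Blocks of size one give $\cB_X(\ba)$.

\begin{teo*}[B]
Let $X$ be any $d$-dimensional normed space. Consider the sums $A_1+\dots+A_m$ of positive semidefinite $d\times d$ matrices over $\FF$ such that the nonzero eigenvalues of $A_i$ are $\mu^i$.
\begin{itemize}
\item[a)] The spectra of these sums are exactly the spectra of the frame operators of the Euclidean systems in $\cB_X(\bmu)$.
\item[b)] For every non-decreasing convex $f$, the minimum of $P_f$ on $\cB_X(\bmu)$ is attained and equals the minimum of $\tr f(A_1+\dots+A_m)$.
\end{itemize}
\end{teo*}

The statement that local minimizers are global does not extend to all normed spaces (Example \ref{spurious}). In Hilbert spaces it can be strengthened. Say that $\cF\in\cB(\ba)$ is a {\sl $k$-local minimizer} if, for each set $J$ of at most $k$ indices, it is a local minimizer among the elements of $\cB(\ba)$ that agree with $\cF$ outside $J$. For frames without an initial sequence, the results of \cite{MRS,MRiS} are the case $k=m$ of the following.

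\begin{teo*}[C]
Let $X$ be a real or complex Hilbert space of dimension $d\geq2$ and let $f$ be strictly convex on $\RR_{\geqslant0}$. Every $d$-local minimizer of $\tr f(S^\cF)$ on $\cB(\ba)$ is a global minimizer. If all the $a_j$ are equal, so is every $2$-local minimizer. For no $d$ and $f$ can the numbers $d$ and $2$ be lowered.
\end{teo*}

The proof of Theorem (B) combines two known ideas. Auerbach's lemma, and its extension by Lewis \cite{Lew}, are proved by maximizing a determinant over a unit ball. Hilbert frames with prescribed data are obtained by minimizing a logarithmic determinant over scalings, as in Kempf--Ness \cite{KN} and Barthe \cite{Bar}; the version with principal minors that we use is close to that of Franks \cite{Fr}. We maximize, over a product of unit balls, a regularized minimum of the second kind. The maximization gives the norming functionals, and the minimization gives the spectra and the Euclidean property. Minimizing over diagonal similarities, as in \eqref{Pf}, goes back to matrix balancing \cite{Os}.

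Section \ref{prelim} recalls facts on majorization. Section \ref{frames} introduces block systems and states the design theorem. In Section \ref{convex} we deduce Theorems (A) and (B) and give applications. Section \ref{local} deals with local minimizers. The design theorem is proved in the Appendix.

\section{Preliminaries}\label{prelim}

When $\FF=\RR$, the words Hermitian and unitary mean symmetric and orthogonal. Eigenvalues are listed in non-increasing order, with multiplicity. For $b,b'\in\RR_{\geqslant0}^d$ arranged in this order, $b\prec_w b'$ means that $\sum_{j\le k}b_j\le\sum_{j\le k}b'_j$ for all $k$. If moreover the total sums agree we write $b\prec b'$. We use the following standard facts, for which see \cite{Bh}.

\begin{enumerate}
\item If $b\prec_w b'$, then $\sum f(b_j)\le\sum f(b'_j)$ for non-decreasing convex $f$. If $b\prec b'$ this holds for all convex $f$, and it is strict when $f$ is strictly convex and $b\ne b'$.
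\item (Weyl) The moduli of the eigenvalues of a matrix are weakly majorized by its singular values.
\item For a square matrix $H$ we have $\sum_j s_j(H)=\max|\tr(HU)|$, where $U$ ranges over the unitaries. This number equals $\re\tr H$ if and only if $H\geq0$.
\end{enumerate}

The next statement combines the Schur--Horn theorem, which is valid over both fields, with \cite[Proposition 2.3]{MR}.

\begin{pro}\label{least}
The spectra of the frame operators of sequences in $\FF^d$ with squared norms $\ba$ are the non-increasing $\la\in\RR^d_{\geqslant0}$ such that $\sum_{j\le k}\la_j\ge\sum_{j\le k}a_j$ for $k\le d$ and $\sum_j\la_j=\sum_ja_j$. The vector $\bv$ is one of them, and $\bv\prec\la$ for all of them.
\end{pro}

\begin{lem}\label{pinch}
Let $b\ne b'$ in $\RR_{\geqslant0}^q$ have the same sum, and let $\theta>0$. Suppose that each $b'_j$ lies in the closed interval with endpoints $b_j$ and $\theta$. Then $\sum f(b'_j)<\sum f(b_j)$ for every strictly convex $f$.
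\end{lem}
\begin{proof}
Subtract from $f$ a supporting affine function at $\theta$. The difference is strictly decreasing on $[0,\theta]$ and strictly increasing on $[\theta,\infty)$.
\end{proof}

\section{Frames in normed spaces}\label{frames}

Fix positive integers $k_1,\dots,k_m\le d$ with $n=\sum k_i\geq d$. Fix non-increasing vectors $\mu^i\in\RR_{>0}^{k_i}$, and write
$$\bmu=(\mu^1,\dots,\mu^m),\qquad M_i=\diag(\mu^i),\qquad c_i=\tr M_i.$$
The splitting $\FF^n=\bigoplus\FF^{k_i}$ divides the synthesis and analysis operators of a system into blocks $T_i:\FF^{k_i}\to X$ and $R_i:X\to\FF^{k_i}$.

For each $i$ fix any norm $\alpha_i$ on the space of operators $\FF^{k_i}\to X$ such that $\alpha_i(T_iU)=\alpha_i(T_i)$ for all unitary $U$. The operator norm and $\pi_2$ are examples. The dual norm is $\alpha_i^*(R_i)=\max\{|\tr(R_iY)|:\alpha_i(Y)\le1\}$.

\begin{fed}\rm
The set $\cB_X(\bmu)$ consists of the systems such that
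$$R_iT_i=M_i\quad\text{and}\quad \alpha_i(T_i)^2=\alpha_i^*(R_i)^2=c_i\qquad (1\le i\le m).$$
We denote by $\Lambda(\bmu)\subset\RR^d$ the compact set of spectra of the matrices $\Phi\Phi^*$, where $\Phi=(\Phi_1,\dots,\Phi_m)$ is a $d\times n$ matrix over $\FF$ with $\Phi_i^*\Phi_i=M_i$.
\end{fed}

If all $k_i=1$, $\mu^i=a_i$ and $\alpha_i$ is the norm of $X$, then $\cB_X(\bmu)=\cB_X(\ba)$. If $X$ is a Hilbert space and $\alpha_i$ is the Hilbert--Schmidt norm, the equality case of the Cauchy--Schwarz inequality gives $R_i=T_i^*$. We then obtain the operator valued frames with block spectra $\mu^i$.

Taking $A_i=\Phi_i\Phi_i^*$ shows that $\Lambda(\bmu)$ is the set of spectra of the sums in Theorem (B). It is described by Horn's inequalities \cite{Fu}, which we shall not need.

\begin{fed}\rm
A {\sl Euclidean model} of a system $\cF$ is a positive semidefinite matrix in the closure of $\{DG^\cF D^{-1}:D\in\cD\}$.
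\end{fed}

Every matrix $H$ in this closure has rank at most $d$ and the same characteristic polynomial as $G^\cF$. So its eigenvalues are those of $S^\cF$ together with $n-d$ zeros. If $\cF\in\cB_X(\bmu)$, the diagonal blocks of $H$ are the $M_i$, because these commute with diagonal matrices.

\begin{lem}\label{closed}
Suppose that $G_q\to G$, that $D_q\in\cD$, and that $D_qG_qD_q^{-1}$ converges to a Hermitian matrix $H$. Then $D_qGD_q^{-1}\to H$ along a subsequence.
\end{lem}
\begin{proof}
Pass to a subsequence along which every ratio $(D_q)_{jj}/(D_q)_{ll}$ has a limit $\rho_{jl}\in[0,\infty]$. If $\rho_{jl}<\infty$, then $H_{jl}=\rho_{jl}G_{jl}$, and this is also the limit of $(D_qGD_q^{-1})_{jl}$.

If $\rho_{jl}=\infty$, then $G_{jl}=0$, since the entries $(D_qG_qD_q^{-1})_{jl}$ are bounded. Also $\rho_{lj}=0$, so $H_{lj}=0$ by the first case, and hence $H_{jl}=0$. Thus this entry converges as well.
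\end{proof}

\begin{lem}\label{dominate}
Let $H$ be an $n\times n$ matrix of rank at most $d$ with diagonal blocks $M_1,\dots,M_m$. Then some $\la\in\Lambda(\bmu)$ satisfies $\la_j\le s_j(H)$ for $1\le j\le d$.
\end{lem}
\begin{proof}
Let $\Sigma=\diag(s_1(H),\dots,s_d(H))$. The singular value decomposition gives $d\times n$ matrices $B,C$ with $H=B^*C$ and $BB^*=CC^*=\Sigma$. Put $\Psi=(B+C)/2$ and $\Xi=(B-C)/2$. Then
$$\Psi\Psi^*+\Xi\Xi^*=\Sigma,\qquad \Psi^*\Psi-\Xi^*\Xi=\tfrac12(H+H^*).$$
The second identity gives $\Psi_i^*\Psi_i\geq M_i$, so $C_i=(\Psi_i^*\Psi_i)^{-1/2}M_i^{1/2}$ is a contraction. The blocks $\Phi_i=\Psi_iC_i$ satisfy $\Phi_i^*\Phi_i=M_i$ and $\Phi\Phi^*\le\Psi\Psi^*\le\Sigma$. Take for $\la$ the spectrum of $\Phi\Phi^*$.
\end{proof}

The following design theorem is a more precise form of Theorem (B) a).

\begin{teo}\label{design}
If $\cF\in\cB_X(\bmu)$ is Euclidean, the spectrum of $S^\cF$ belongs to $\Lambda(\bmu)$.

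Conversely, let $\la\in\Lambda(\bmu)$ and let $X=X_0\supset X_1\supset\dots\supset X_d=\{0\}$ be any complete flag. Then there is a Euclidean system $\cF\in\cB_X(\bmu)$ such that $S^\cF$ is diagonalizable, leaves each $X_l$ invariant, and acts on $X_{l-1}/X_l$ as multiplication by $\la_l$.
\end{teo}

The first assertion is immediate: a Euclidean model factors as $\Phi^*\Phi$ with $\Phi$ of size $d\times n$ and $\Phi_i^*\Phi_i=M_i$. The converse is proved in the Appendix.

\section{Convex functions defined on frames}\label{convex}

In this section $f:\RR_{\geqslant0}\to\RR_{\geqslant0}$ is non-decreasing and convex, and therefore continuous.

\begin{pro}\label{value}
If $\cF$ is Euclidean and $S^\cF$ has spectrum $\la$, then $P_f(\cF)=\sum_{j=1}^df(\la_j)$.
\end{pro}
\begin{proof}
Weyl's inequalities, applied to each $DG^\cF D^{-1}$, give $P_f(\cF)\geq\sum f(\la_j)$. Letting $DG^\cF D^{-1}$ tend to a Euclidean model gives the reverse inequality.
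\end{proof}

\begin{teo}\label{global}
Let $p=\min\{\sum_jf(\la_j):\la\in\Lambda(\bmu)\}$. Then $\min_{\cB_X(\bmu)}P_f=p$. If $f$ is strictly increasing, the global minimizers are exactly the Euclidean systems whose spectrum $\la$ satisfies $\sum_jf(\la_j)=p$.
\end{teo}
\begin{proof}
Lemma \ref{dominate}, applied to each $DG^\cF D^{-1}$, shows that $P_f\geq p$ on $\cB_X(\bmu)$. By Proposition \ref{value}, equality holds at the Euclidean systems in the statement. These exist by Theorem \ref{design}.

Now let $f$ be strictly increasing and let $P_f(\cF)=p$. Since $f(t)\to\infty$ as $t\to\infty$, a minimizing sequence $D_qG^\cF D_q^{-1}$ in \eqref{Pf} is bounded. Let $H$ be a limit point, and choose $\la$ for $H$ as in Lemma \ref{dominate}. Then
$$p\le\sum_{j=1}^df(\la_j)\le\sum_{j=1}^df(s_j(H))=p,$$
so $s_j(H)=\la_j$ for all $j\le d$. Hence $\sum_js_j(H)=\sum_ic_i=\tr H$, which implies $H\geq0$. Thus $H$ is a Euclidean model of $\cF$, and $S^\cF$ has spectrum $\la$.
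\end{proof}

Theorems \ref{design} and \ref{global} together give Theorem (B).

\begin{proof}[Proof of Theorem {\rm (A)}]
By Proposition \ref{least}, $\bv$ minimizes $\sum f(\la_j)$ on $\Lambda(\ba)$. So a) follows from Theorem \ref{global}, with the frame given by Theorem \ref{design} for $\la=\bv$.

If $f$ is strictly convex, it is strictly increasing and $\bv$ is the only minimizer on $\Lambda(\ba)$. The global minimizers of $P_f$ are then the systems that have a Euclidean model $H$ with eigenvalues $(\bv,0,\dots,0)$. Every matrix \eqref{structure} has these eigenvalues.

Conversely, we argue as in \cite{MR}. If $r\geq1$, then $H_{11}=a_1$ is the largest eigenvalue of $H$, so $e_1$ is an eigenvector. Repeating this $r$ times splits off $\diag(a_1,\dots,a_r)$. The remaining block has only the eigenvalues $h$ and $0$, so $H$ has the form \eqref{structure}.
\end{proof}

\begin{rem}\label{Ac}
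Suppose that only $c=\sum_ja_j>0$ is prescribed, with zero pairs allowed. Since $\sum_js_j(DG^\cF D^{-1})\geq c$, Jensen's inequality gives $P_f\geq d\,f(c/d)$. This value is attained, by Theorem (A) with $a_j=c/m$. For strictly convex $f$, the argument of Theorem \ref{global} shows that equality holds exactly when $\cF$ has a Euclidean model $(c/d)Q$, with $Q$ an orthogonal projection of rank $d$. This extends the first part of \cite[Theorem A]{MR}.
\end{rem}

\begin{rem}
Let $f$ be strictly convex and $r=0$. Suppose that no proper nonempty subfamily of $\ba$ has as its sum an integer multiple of $h$. This holds for unit norms when $m$ and $d$ are coprime. Then every minimizer is tight, and no closure is needed in Theorem (A) b).

Indeed, the model $hQ$ is not block diagonal for any partition of the indices, since each block would be $h$ times a projection. In the proof of Lemma \ref{closed}, $H_{jl}=0$ whenever $\rho_{jl}\in\{0,\infty\}$. So all the $\rho_{jl}$ lie in $(0,\infty)$, and $DG^\cF D^{-1}=hQ$ for some $D\in\cD$. Write $hQ=\Phi^*\Phi$ with $\Phi\Phi^*=hI$. Comparing the two factorizations of rank $d$ gives an isomorphism $g:\FF^d\to X$ with $TD^{-1}=g\Phi$ and $DR=\Phi^*g^{-1}$. Therefore $S^\cF=hI$.
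\end{rem}

\subsection{Examples and applications}

\begin{exa}\label{l1}
Let $X=\ell_1^2$ and $f(t)=t^2$. The unit norm tight frame of \cite[Proposition 2.4]{CFK} has vectors $(1,0)$, $(\frac14,-\frac34)$, $(\frac14,\frac34)$ and functionals $(1,0)$, $(1,-1)$, $(1,1)$. For it, $\sum|y_j(x_l)|^2=45/8$. Conjugation by $\diag(2,1,1)$ makes its Grammian symmetric, and $P_f=9/2$, as in $\ell_2^2$.

The vectors $e_1,e_1,e_2,e_2$ with the functionals $(1,1)$, $(1,-1)$, $(1,1)$, $(-1,1)$ also form a unit norm tight frame. Here $y_1(x_4)\,y_4(x_1)=-1$. Such products are invariant under $\cD$, so this frame is not Euclidean and does not minimize $P_f$.
\end{exa}

\begin{exa}[Completions]
Let $\mu^1$ list the nonzero eigenvalues of a positive semidefinite matrix $S_0$, and let the other blocks have size one. Then $\Lambda(\bmu)$ is the set of spectra of completions of $S_0$ by vectors with prescribed norms. It has a least element for majorization \cite{MRS}, \cite[Theorem 2]{FMP}. So in every normed space a single system in $\cB_X(\bmu)$ minimizes all the $P_f$, and it has the spectrum computed in those papers. What is prescribed here is the spectrum of the first block; in a Hilbert space this is equivalent, up to a unitary, to prescribing $S_0$.
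\end{exa}

We turn to fusion frames. The identity of a $k$-dimensional normed space has $2$-summing norm $\sqrt k$ \cite{TJ}. So a projection $\Pi$ of rank $k$ satisfies $\pi_2(\Pi)\geq\sqrt k$. In a Hilbert space equality characterizes the orthogonal projections, and for $k=1$ it means $\|\Pi\|=1$.

\begin{cor}\label{fusion}
Let $w_i>0$, and let $Q_i$ be orthogonal projections on $\FF^d$ of ranks $k_i\ge1$, with $\sum k_i\geq d$. Let $\la$ be the spectrum of $\sum w_iQ_i$. Then on every $d$-dimensional normed space over $\FF$ there are projections $\Pi_i$ of rank $k_i$, with $\pi_2(\Pi_i)=\sqrt{k_i}$, such that $\sum w_i\Pi_i$ is diagonalizable with spectrum $\la$.
\end{cor}
\begin{proof}
Apply Theorem \ref{design} with $M_i=w_iI$ and $\alpha_i$ the operator norm, whose dual is the nuclear norm. Fix $i$ and let $k=k_i$. After rescaling, $T_iR_i=w_iAB$, where $BA=I$, $\|A\|=1$ and $B$ has nuclear norm $k$. Put $\Pi_i=AB$.

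The remaining argument is the classical one for Kadec--Snobar projections. Write $Bx=\sum_lt_lz_l(x)u_l$ with $t_l>0$, $\sum t_l=k$, and unit vectors $z_l\in X^*$, $u_l\in\FF^k$. From $k=\tr(BA)=\sum t_lz_l(Au_l)$ we get $z_l(Au_l)=1$, and hence $z_l\circ A=\langle\,\cdot\,,u_l\rangle$. Thus $\sum t_lu_lu_l^*=BA=I$. This gives $\|Bx\|^2\le\sum t_l|z_l(x)|^2$, so $\pi_2(\Pi_i)\le\pi_2(B)\le\sqrt k$.
\end{proof}

In particular, the ranks and weights of a tight fusion frame in $\FF^d$ are realized in every $d$-dimensional normed space. The special case $k_i=w_i=1$ bears on \cite[Questions 8.2 and 8.3]{CFK}.

There is also a consequence for the potential of \cite{CFK}. By Theorems 3.2 and 3.3 there, $\pi_2(S)\geq\tr(S)/\sqrt d$ when $\tr S>0$, with equality only for multiples of the identity. So whenever $\Lambda(\bmu)$ contains a constant vector, the minimizers of $\pi_2(S^\cF)$ on $\cB_X(\bmu)$ are exactly its tight frames.

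\section{Local minimizers}\label{local}

We first show that local minimizers need not be global when the norm is not Euclidean. The set $\cB_X(\ba)$ carries the topology of $(X\times X^*)^m$.

\begin{exa}\label{spurious}
Let $0<\eta\le1$, and let $X$ be $\FF^2$ with the norm $(1-\eta)\|x\|_2+\eta\|x\|_1$. Take $\ba=(1,1,1)$ and $\cF=\{(e_1,e_1^*),(e_1,e_1^*),(e_2,e_2^*)\}$.

Suppose that $\|x\|=\|y\|=y(x)=1$, where $x=(\xi_1,\xi_2)$, and that $|y(e_2)|<\eta$. Then
$$|\xi_1|+\eta|\xi_2|\le1=y(x)\le|\xi_1|+|y(e_2)|\,|\xi_2|,$$
so $\xi_2=0$. The same holds with the coordinates interchanged. Hence, in every system of $\cB_X(\ba)$ close to $\cF$, the three vectors are multiples of $e_1,e_1,e_2$.

For such a system, the upper left $2\times2$ corner of each $DGD^{-1}$ has rank one and trace $2$. Thus $s_1\geq2$ and $s_1+s_2\geq3$, and so $P_f\geq f(2)+f(1)=P_f(\cF)$. Therefore $\cF$ is a local minimizer. It is not global for strictly convex $f$, since the minimum is $2f(3/2)$.

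The same system is a local, non-global minimizer of $\pi_2(S^\cF)$. Indeed, the nearby frame operators have diagonal $(2,1)$. Averaging one of them with its conjugate by the isometry $\diag(1,-1)$ gives $S^\cF$ and does not increase $\pi_2$.
\end{exa}

For the rest of this section $X=\FF^d$ is Euclidean, $\cF=\{\phi_j\}_{j=1}^m\in\cB(\ba)$, $S=S^\cF$, and $f$ is strictly convex. The next lemma is a rank one case of the local Lidskii theorem of \cite{MRiS}. We include a proof that works over both fields.

\begin{lem}\label{eigen}
If $\cF$ is a local minimizer for perturbations of $\phi_j$ alone, then $\phi_j$ is an eigenvector of $S$.
\end{lem}
\begin{proof}
Otherwise $\phi_j$ is not an eigenvector of $A=S-\phi_j\phi_j^*$. So $\phi_j=\sum_{k=1}^q\sqrt{w_k}\,u_k$ with $q\geq2$ and $w_k>0$, where the $u_k$ are orthonormal eigenvectors of $A$ with eigenvalues $\beta_1<\dots<\beta_q$. On their span, the eigenvalues of $S$ are the roots of
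$$g(\xi):=\sum_k\frac{w_k}{\xi-\beta_k}=1 .$$
There is one root in each interval $(\beta_k,\beta_{k+1})$, where $\beta_{q+1}=\infty$, and $g$ decreases on each of these intervals.

Replace $(w_1,w_2)$ by $(w_1+t,w_2-t)$ for small $t>0$. This preserves $\|\phi_j\|$ and does not affect $S$ on the orthogonal complement of the span. It adds to $g$ the function $t(\beta_1-\beta_2)/((\xi-\beta_1)(\xi-\beta_2))$, which is positive on $(\beta_1,\beta_2)$ and negative on $(\beta_2,\infty)$. So all the roots move towards $\beta_2$ without crossing it. By Lemma \ref{pinch} the potential decreases strictly, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem {\rm (C)}]
Let $\theta_1>\dots>\theta_p$ be the distinct eigenvalues of $S$, with eigenspaces $W_1,\dots,W_p$. Under either hypothesis, Lemma \ref{eigen} shows that each $\phi_j$ lies in some $W_l$.

\smallskip
{\it Arbitrary norms.} Let $\cF$ be a $d$-local minimizer. We claim that for $l<p$ the vectors lying in $W_l$ are linearly independent. If not, there is a nontrivial relation $\sum_{j\in J}z_j\phi_j=0$ among them with $|J|\le\dim W_l+1\le d$.

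We use a variant of the perturbation in \cite{BF,CFKLT}. Take a unit vector $w\in W_p$ and a small $t>0$. For $j\in J$ define $\sigma_j\in[0,\frac12)$ by $a_j\sigma_j(1-\sigma_j)=t^2|z_j|^2$, and put
$$\psi_j=(1-\sigma_j)^{1/2}\phi_j+t\,\overline{z_j}\,(1-\sigma_j)^{-1/2}w .$$
Then $\|\psi_j\|^2=a_j$. The cross terms cancel exactly, so the new frame operator is
$$S-\sum_{j\in J}\sigma_j\phi_j\phi_j^*+\Big(\sum_{j\in J}a_j\sigma_j\Big)ww^* .$$
Some eigenvalues on $W_l$ decrease slightly, one eigenvalue on $W_p$ increases slightly, and the others are unchanged. Lemma \ref{pinch} gives a contradiction, and the claim follows.

For $l<p$, the vectors in $W_l$ thus form a basis of $W_l$ which is a tight frame with bound $\theta_l$. So they are orthogonal, with squared norms $\theta_l>\theta_p$. The vectors in $W_p$ have squared norms at most $\theta_p$. Hence $S$ has spectrum $\la=(a_1,\dots,a_q,\theta_p,\dots,\theta_p)$, where $q=d-\dim W_p$.

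Let $\la'\in\Lambda(\ba)$. Its $k$-th partial sum is at least that of $\la$ for $k\le q$, and equal to it for $k=d$. The partial sums of $\la'$ are concave in $k$, while those of $\la$ are affine for $q\le k\le d$. So $\la\prec\la'$, and $\cF$ is a global minimizer.

\smallskip
{\it Equal norms.} Let $a_j=a$ for all $j$, and let $\cF$ be a $2$-local minimizer. Suppose that $\phi_i$ and $\phi_j$ lie in different eigenspaces. Replace them by $\cos t\,\phi_i+\sin t\,\phi_j$ and $-\sin t\,\phi_i+\cos t\,\phi_j$. This preserves $S$ and the norms. For small $t\neq0$ the new sequence is therefore still a local minimizer for perturbations of these two vectors. But the new vectors are not eigenvectors of $S$, contrary to Lemma \ref{eigen}.

So all the vectors lie in $W_1$. If $W_1\neq\FF^d$, then $\theta_1=ma/\dim W_1>a$. Take a unit vector $w\perp W_1$ and replace $\phi_1$ by $\cos t\,\phi_1+\sqrt a\sin t\,w$. The frame operator changes only on the plane spanned by $\phi_1$ and $w$. There its trace remains $\theta_1$, and its determinant goes from $0$ to $(\theta_1-a)a\sin^2t>0$. This lowers the potential, a contradiction. Hence $\cF$ is tight, and so it is a global minimizer.

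\smallskip
{\it Sharpness.} Let $\cF$ consist of $d$ unit vectors in $e_d^\perp$ with mutual inner products $-1/(d-1)$, together with $N$ copies of $\sqrt\eta\,e_d$. Choose $N\eta=\theta_2:=1+\frac1{2(d-1)}$, with $N$ so large that $1+(d-1)\eta\le\theta_2$. The spectrum of $S$ is $(\theta_1,\dots,\theta_1,\theta_2)$, where $\theta_1=\frac d{d-1}>\theta_2$. Since $a_1=1<\tr(S)/d$, we have $r=0$. As $\cF$ is not tight, it is not a global minimizer.

Replace at most $d-1$ vectors by arbitrary vectors with the same norms, and call the new frame operator $S'$. Say that $k$ long vectors are replaced, and short ones of total squared norm $\kappa\le(d-1)\eta$. The removed long vectors span a space $W$ of dimension $k$, and their Grammian is at least $\frac1{d-1}I$. So the frame operator of the retained vectors is at most $1$ on $W$. On $\FF e_d$ it equals $\theta_2-\kappa\geq1$.

Choose a unit vector $u\in W\oplus\FF e_d$ orthogonal to the $k$ new long vectors. Then $\langle S'u,u\rangle\le(\theta_2-\kappa)+\kappa=\theta_2$. Thus the least eigenvalue of $S'$ is at most $\theta_2$, and the spectrum of $S'$ majorizes that of $S$. So $\cF$ is a $(d-1)$-local minimizer.

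Finally, the unit vectors $e_1,e_1,e_2,\dots,e_d$ do not form a tight frame. Replacing a copy of $e_1$ leaves the spectrum $(2,1,\dots,1)$ unchanged. Replacing any other vector gives an operator above one with spectrum $(2,1,\dots,1,0)$, so its spectrum majorizes $(2,1,\dots,1)$. Hence this frame is a $1$-local minimizer that is not global.
\end{proof}

\section{Appendix: a variational approach to the design problem}

We prove the converse part of Theorem \ref{design}. Fix $\la\in\Lambda(\bmu)$. Choose a basis that identifies $X$ with $\FF^d$ in such a way that $X_k=\ker p_k$, where $p_k:\FF^d\to\FF^k$ keeps the first $k$ coordinates. Adjoints refer to these coordinates and are unrelated to the norm of $X$. We write $B_{[k]}$ for the first $k$ rows of a matrix $B$.

Let $\nu\in\RR^p_{\geqslant0}$ be non-increasing, and put $\nu_{p+1}=0$. For a positive semidefinite $p\times p$ matrix $M$ define
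$$L_\nu(M)=\sum_k(\nu_k-\nu_{k+1})\log\det (M_{jl})_{j,l\le k}\ \in[-\infty,\infty).$$
Here and below, terms with a zero coefficient are omitted. If $B$ is a $p\times q$ matrix with $q\ge p$ and $L_\nu(BB^*)>-\infty$, define
$$H_\nu(B)=\sum_k(\nu_k-\nu_{k+1})\,B_{[k]}^*\big(B_{[k]}B_{[k]}^*\big)^{-1}B_{[k]} .$$

\begin{lem}\label{calculus}
The matrix $H_\nu(B)$ is positive semidefinite, with eigenvalues $(\nu,0,\dots,0)$. For Hermitian $Z$, the function $u(\tau)=L_\nu(Be^{\tau Z}B^*)$ is convex, and
$$u'(0)=\tr(H_\nu(B)Z),\qquad |u(1)-u(0)|\le\|Z\|\sum_j\nu_j .$$
\end{lem}
\begin{proof}
The $k$-th term of $H_\nu(B)$ is $\nu_k-\nu_{k+1}$ times an orthogonal projection of rank $k$, and the ranges of these projections are nested. This gives the eigenvalues.

After diagonalizing $Z$, the Cauchy--Binet formula writes $\det(B_{[k]}e^{\tau Z}B_{[k]}^*)$ as a nonnegative combination of exponentials of $\tau$. Its logarithm is therefore convex. The formula for $u'(0)$ is the derivative of $\log\det$. The last bound follows from $e^{-\|Z\|}I\le e^Z\le e^{\|Z\|}I$.
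\end{proof}

Let $\cE$ be the set of positive definite block diagonal matrices $E=\bigoplus E_i$ on $\bigoplus\FF^{k_i}$. Any two points of $\cE$ are joined by a curve
\begin{equation}\label{curve}
\tau\mapsto E^{1/2}e^{\tau Z}E^{1/2},\qquad Z=\textstyle\bigoplus Z_i\ \text{ Hermitian}.
\end{equation}
For a $d\times n$ matrix $T$ put
$$K(T,E)=L_\la(TET^*)+\sum_{i=1}^mL_{\mu^i}(E_i^{-1}).$$
This is finite exactly when $T$ belongs to the open set $\cO=\{T:L_\la(TT^*)>-\infty\}$. For such $T$, Lemma \ref{calculus} shows that $K(T,\cdot)$ is convex along the curves \eqref{curve}. Its derivative at $\tau=0$ is
\begin{equation}\label{derivative}
\tr\big(H_\la(TE^{1/2})Z\big)-\sum_i\tr\big(H_{\mu^i}(E_i^{-1/2})Z_i\big).
\end{equation}
Finally, let $\Omega=\{T:\alpha_i(T_i)^2\le c_i\text{ for all }i\}$, a compact convex set.

\begin{lem}\label{bounded}
There are $T^0\in\Omega$ and $\kappa\in\RR$ such that $K(T^0,E)\geq\kappa$ for all $E\in\cE$.
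\end{lem}
\begin{proof}
Since $\la\in\Lambda(\bmu)$, there is a matrix $\Phi$ with $\Phi_i^*\Phi_i=M_i$ and $\Phi\Phi^*=\diag(\la)$. Its rows are orthogonal, with squared lengths $\la_j$. Hence $\Phi\in\cO$ and $H_\la(\Phi)=\Phi^*\Phi$.

Also $H_{\mu^i}(I)=M_i$, so \eqref{derivative} vanishes at $(\Phi,I)$ for every $Z$. By convexity, $K(\Phi,E)\geq K(\Phi,I)$ for all $E$. Take $T^0=\rho\Phi$ with $\rho>0$ small. This only adds a constant to $K$.
\end{proof}

The infimum of $K(T,\cdot)$ need not be attained, so we regularize it. For $0<\eps\le1$ let
$$K_\eps(T,E)=K(T,E)+\eps\tr(E+E^{-1}),\qquad V_\eps(T)=\inf_{E\in\cE}K_\eps(T,E).$$
Write $\gamma_k=\la_k-\la_{k+1}$. To a pair $(T,E)\in\cO\times\cE$ we associate
\begin{equation}\label{R}
H=H_\la(TE^{1/2}),\qquad R=\sum_k\gamma_k\,ET_{[k]}^*\big(T_{[k]}ET_{[k]}^*\big)^{-1}p_k .
\end{equation}
Thus $R:X\to\FF^n$, and
\begin{equation}\label{RT}
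RT=E^{1/2}HE^{-1/2}.
\end{equation}

\begin{lem}\label{saddle}
For each $\eps$ there are $T=T^\eps\in\Omega\cap\cO$ and $E=E^\eps\in\cE$ with the following properties. Here $H$ and $R$ are as in \eqref{R}, and $H_{ii}$ is the $i$-th diagonal block of $H$.
\begin{enumerate}
\item[(i)] $H_{ii}=H_{\mu^i}(E_i^{-1/2})-\eps(E_i-E_i^{-1})$ for all $i$.
\item[(ii)] $\sqrt{c_i}\,\alpha_i^*(R_i)=\re\tr(R_iT_i)$ for all $i$.
\item[(iii)] $\eps\|E^\eps-(E^\eps)^{-1}\|\to0$ as $\eps\to0$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $T\in\cO$. By Lemma \ref{calculus}, $|K(T,E)-K(T,I)|$ is at most a constant times $\|\log E\|$, whereas $\tr(E+E^{-1})\geq e^{\|\log E\|}$. So $K_\eps(T,\cdot)$ attains its minimum.

Along a curve \eqref{curve} with $Z\ne0$, the regularizing term equals $\eps\tr(Ee^{\tau Z}+E^{-1}e^{-\tau Z})$, which has positive second derivative. Hence $K_\eps(T,\cdot)$ has exactly one critical point $E(T)$. It is the minimizer, and the Hessian there is positive definite. By \eqref{derivative}, the critical point equation is (i).

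By the implicit function theorem, $E(T)$ depends smoothly on $T$. So $V_\eps$ is smooth on $\cO$. Its differential is the partial differential of $K$ in $T$ at $(T,E(T))$, namely
$$dV_\eps(T)(Y)=2\re\tr(RY)=2\sum_i\re\tr(R_iY_i).$$

As an infimum of continuous functions with values in $[-\infty,\infty)$, the function $V_\eps$ is upper semicontinuous. Let $T=T^\eps$ maximize it on $\Omega$. Lemma \ref{bounded} gives $V_\eps(T)\geq\kappa$, so $T\in\cO$. Put $E=E(T)$. Since $\Omega$ is convex, $\re\tr(R(Y-T))\le0$ for all $Y\in\Omega$. Varying one block at a time gives (ii).

For (iii), let $t_1,\dots,t_n$ be the eigenvalues of $\log E$, and consider the convex function $u(\tau)=K(T,e^{\tau\log E})$. Since $E$ is a critical point of $K_\eps(T,\cdot)$,
$$u'(1)=-\eps\tr\big((E-E^{-1})\log E\big)=-2\eps\sum_jt_j\sinh t_j .$$
Convexity gives $u(1)\le u(0)+u'(1)$. Therefore
$$\kappa\le V_\eps(T)=u(1)+2\eps\sum_j\cosh t_j\le u(0)-2\eps\sum_j\big(t_j\sinh t_j-\cosh t_j\big).$$
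The number $u(0)=L_\la(TT^*)$ is bounded above on $\Omega$. So, with $\omega(t)=t\sinh t-\cosh t+1\geq0$, we obtain $\eps\,\omega(t_j)\le C$ for a constant $C$ independent of $\eps$.

For each $\delta>0$ there is $C_\delta$ such that $|\sinh t|\le\delta\omega(t)+C_\delta$ for all $t$. Hence $\eps|\sinh t_j|\le\delta C+\eps C_\delta$. Letting $\eps\to0$ and then $\delta\to0$ proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{design}]
Take $T,E,H,R$ from Lemma \ref{saddle}. They all depend on $\eps$.

\smallskip
{\it Step 1: the diagonal blocks.} For every unitary $U_i$, the invariance of $\alpha_i$ and (ii) give
$$|\tr(R_iT_iU_i)|\le\alpha_i^*(R_i)\,\alpha_i(T_i)\le\re\tr(R_iT_i).$$
By fact (3) of Section \ref{prelim}, $R_iT_i\geq0$. On the other hand, $R_iT_i=E_i^{1/2}H_{ii}E_i^{-1/2}$ by \eqref{RT}. As $R_iT_i$ and $H_{ii}$ are both Hermitian, $E_i$ commutes with $H_{ii}$, and so $R_iT_i=H_{ii}$.

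Choose a unitary $U=\bigoplus U_i$ such that $U^*EU$ is diagonal and each $U_i^*H_{ii}U_i$ is diagonal with non-increasing entries. Set
$$\widetilde T=TU,\qquad\widetilde R=U^*R,\qquad D=U^*E^{-1/2}U\in\cD .$$
Then $\widetilde T\in\Omega$, and
\begin{equation}\label{model}
D\,\widetilde R\widetilde T\,D^{-1}=U^*HU .
\end{equation}
By (i), (iii) and Lemma \ref{calculus}, the eigenvalues of $H_{ii}$ tend to $\mu^i$ as $\eps\to0$. Consequently
$$\widetilde R_i\widetilde T_i\to M_i,\qquad \alpha_i^*(\widetilde R_i)=\alpha_i^*(R_i)=\frac{\tr H_{ii}}{\sqrt{c_i}}\to\sqrt{c_i}.$$

\smallskip
{\it Step 2: the limit.} The matrices $\widetilde T$, $\widetilde R$ and $U^*HU$ remain bounded as $\eps\to0$. Along a sequence they converge to matrices $T^\infty$, $R^\infty$ and $H^\infty\geq0$. Let $\cF$ be the system with synthesis operator $T^\infty$ and analysis operator $R^\infty$.

We have $R^\infty_iT^\infty_i=M_i$, $\alpha_i^*(R_i^\infty)=\sqrt{c_i}$ and $\alpha_i(T_i^\infty)\le\sqrt{c_i}$. The last inequality is an equality, because $c_i=\tr(R_i^\infty T_i^\infty)\le\sqrt{c_i}\,\alpha_i(T_i^\infty)$. So $\cF\in\cB_X(\bmu)$. By \eqref{model} and Lemma \ref{closed}, $H^\infty$ is a Euclidean model of $\cF$.

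\smallskip
{\it Step 3: the frame operator.} Fix $l$, and let $l'$ be the number of indices $j$ with $\la_j>\la_l$. Let $x\in X_{l'}$, and consider the terms of $p_lTRx$ given by \eqref{R}.

Those with $k\le l'$ vanish, because $p_kx=0$. There are none with $l'<k<l$, because $\gamma_k=0$ for these $k$. For $k\geq l$ we have
$$p_k\,TET_{[k]}^*\big(T_{[k]}ET_{[k]}^*\big)^{-1}p_kx=p_kx,$$
so the $k$-th term is $\gamma_kp_lx$. Thus $p_lTRx=\la_lp_lx$. Since $\widetilde T\widetilde R=TR$, we may pass to the limit and obtain
$$(S^\cF-\la_lI)\,X_{l'}\subset X_l\qquad(1\le l\le d).$$

As $X_{l-1}\subset X_{l'}$, the flag is invariant and $S^\cF$ acts on $X_{l-1}/X_l$ as $\la_l$. Now use the inclusion successively for the last index $l$ of each group of equal entries of $\la$. It shows that $\prod_\theta(S^\cF-\theta I)=0$, where $\theta$ runs over the distinct entries of $\la$. Therefore $S^\cF$ is diagonalizable.
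\end{proof}

\end{document}
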